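\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Secret Ballot Holdout: Reusable Validation without a Server\\ Is Equivalent to Key Agreement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Holdout voting defends federated learning by letting workers test proposed updates on their private data. The same data is used in many epochs, so a Byzantine proposer can learn to overfit it. With $n$ workers holding $m$ samples each, a trusted server can keep the verdicts correct, at a constant margin, for about $n^2m^2$ epochs. We show that doing so without the server takes public-key cryptography. At margin $\eps$, and for $n\gg\eps^{-3}$, open voting lasts $\Theta(\eps^2nm^2\log n)$ epochs. Any efficient broadcast protocol that lasts a large enough constant factor longer can be converted into a key agreement protocol, even though no privacy is required of it and all its voters are honest. Conversely, key agreement yields a secret ballot that restores the quadratic dependence on $n$ and tolerates Byzantine voters. For arbitrary stateful protocols, we prove the equivalence with $n,m,\eps$ fixed and security holding for infinitely many values of the security parameter. For memoryless voting, we prove it with polynomially growing parameters and standard security. In the random oracle model the limit holds unconditionally, for all protocols and all parameter sizes.
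\end{abstract}

\section{Introduction}

In Federated Learning (FL), many workers train a joint model on data that stays on their devices, and some of the participants may be Byzantine. Azulay et al.~\cite{holdout} proposed to filter harmful updates by validation. In their algorithm, \textit{HoldOut SGD}, a random committee evaluates the proposed updates on private data and votes. They give one version with a trusted server, and one in which the server is replaced by the tools of the Algorand blockchain~\cite{algorand}: broadcast, signatures and a hash function. Their analysis concerns the training loss, and they leave the statistical properties of the second version open.

For the test loss, the two versions differ in an important way. A holdout set is reliable only while the proposals are nearly independent of it, and every vote reveals something about the voter's data. A server can hide who voted how. On a broadcast channel, the proposer can follow each voter separately. This raises a basic question: \emph{what does a decentralized system need in order to reuse its holdout data as well as a server can?}

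We show that it needs key agreement, the ability of two strangers to establish a secret over a public channel, and that key agreement is enough. Suppose $n$ workers hold $m$ samples each and must correctly judge every update that changes the test loss by more than $\eps$. The critical number of epochs is
\[
T^*=\eps^2nm^2\log(2n).
\]
For $n\gg\eps^{-3}$, random committees with open ballots last $\Omega(T^*)$ epochs with no cryptography. With key agreement the ballots can be made secret, and then they last $\Omega(\eps^4n^2m^2)$ epochs. Our main result is the converse: \emph{an efficient protocol that lasts $CT^*$ epochs against efficient proposers implies key agreement}. We also prove that an ideal hash function cannot take a protocol beyond $CT^*$ epochs. Thus replacing the server by hashing and authenticated broadcast costs a factor of about $n$, however the protocol is designed.

The difficulty is that the protocol promises only correct verdicts. It makes no secrecy claim from which a key could be derived, and its messages may be commitments or ciphertexts that an attacker cannot interpret. The main tool is a dichotomy (Lemma~\ref{lem:ka}). If a public verdict is correlated with the sum of the workers' private values, then either the transcript can be efficiently decoded into predictions of the individual values, or two parties who split the workers between them can distill a key. In the first case, we use the predictions to trace and neutralize the holdout samples.

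{\bf Paper Organization:}
Section~\ref{sec:background} defines the model and reviews earlier work. Section~\ref{sec:voting} describes the voting protocols. Section~\ref{sec:theory} contains the theorems and their proofs, and Section~\ref{sec:conclusion} discusses their scope.

\section{Background}\label{sec:background}

\subsection{Holdout Validation over a Broadcast Channel}

As is standard in adaptive data analysis, the adversary chooses a distribution $P$ on bit strings, which the workers do not know. Worker $i\in[n]$ privately receives $m$ i.i.d.\ samples $S_i=(X_{i1},\dots,X_{im})$ from $P$. We write $N=nm$.

In epoch $t=1,\dots,T$ the adversary proposes an update. We identify it with the function $q_t(X)\in[-1,1]$ that gives the decrease in loss on example $X$. We write $q_t(P)$ for its mean under $P$ and $q_t(S)$ for its average on a dataset $S$. The workers then interact and announce a \emph{verdict} $a_t\in\{\pm1\}$, where $+1$ means accept. The verdict is \emph{wrong} if $a_tq_t(P)<-\eps$.

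Workers have independent private coins and may keep any private state between epochs. All communication, including any setup, takes place on a synchronous authenticated broadcast channel that the adversary reads. Unless stated otherwise, all $n$ workers are honest and the only Byzantine participant is the proposer. This makes the negative results stronger.

All parties receive a security parameter $\lambda$. \emph{Efficient} means uniform probabilistic polynomial time in $\lambda$ and the input length. An efficient adversary specifies $P$ and $q_t$ by circuits. Throughout, $\Lambda\subseteq\mathbb N$ is an infinite set.

\begin{definition}
An efficient protocol is \emph{$T$-sound on $\Lambda$} if, for every efficient adversary and all large enough $\lambda\in\Lambda$, each of the first $T$ verdicts is wrong with probability at most $1/10$.
\end{definition}

A protocol is \emph{memoryless} if every epoch runs a fresh copy of one fixed $n$-party protocol, the workers are assigned to its roles by a fresh public random permutation, and the only input of worker $i$ is the list of values $q_t(X_{ij})$ in a private random order. This covers a uniformly selected committee that votes on the basis of its losses, which is the validation step of~\cite{holdout}.

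\subsection{Key Agreement}

A \emph{key agreement protocol on $\Lambda$} is an efficient two-party protocol in which Alice and Bob each output a bit. For $\lambda\in\Lambda$, the bits agree except with negligible probability, and every efficient eavesdropper has negligible advantage in guessing Alice's bit from the transcript. The case $\Lambda=\mathbb N$ is standard key agreement. Key agreement on some $\Lambda$ is called \emph{infinitely-often} key agreement. We use the following special case of Holenstein's amplification theorem.

\begin{fact}[\cite{holenstein}]\label{fact:amp}
Suppose that, for all large $\lambda\in\Lambda$, the output bits of an efficient two-party protocol agree with probability at least $0.99$. Suppose also that every efficient eavesdropper, for all large $\lambda\in\Lambda$, guesses the bit with probability at most $0.9$ conditioned on agreement. Then key agreement on $\Lambda$ exists.
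\end{fact}

The reduction treats each value of $\lambda$ separately, which is why it applies on any $\Lambda$. It is used in this way in~\cite{hnoss}.

\subsection{Existing Results on Holdout Reuse}

Holdout reuse with a trusted server was introduced by Dwork et al.~\cite{dwork}. Noise addition~\cite{bassily} and secret subsampling~\cite{blanc} answer $\widetilde\Omega(\eps^4N^2)$ adaptive queries to accuracy $\eps$. Gribelyuk et al.~\cite{gribelyuk} recently reached $\widetilde\Omega(\eps^2N^2)$, nearly matching the attacks of Hardt and Ullman~\cite{hu} and Steinke and Ullman~\cite{su}. Those attacks use only the answers, so they need a number of epochs quadratic in $n$. We borrow their padded population and their use of fingerprinting in the style of Tardos~\cite{tardos}.

Nissim, Stemmer and Tsfadia~\cite{nst} showed that a certain type of \emph{attack} on a server implies key agreement. We derive key agreement from a \emph{defense}. Key agreement is also known to follow from anonymous channels~\cite{ikos} and from accurate two-party differentially private protocols~\cite{hnoss,hmst}, where secrecy is part of the hypothesis. Closest in spirit are the dichotomy for two-party correlations of Haitner et al.~\cite{hnoss} and its application to coin flipping~\cite{hmo}, both of which work at constant precision. Our dichotomy handles polynomially many parties and inverse-polynomial correlations, and loses only a constant factor.

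\section{Holdout Voting}\label{sec:voting}

\subsection{The Algorithm}

Algorithm~\ref{alg:vote} combines the random committees of~\cite{holdout} with one-bit randomized votes as in~\cite{blanc}. It has two modes. With \emph{open ballots}, each pair $(I_l,v_l)$ is broadcast. With \emph{secret ballots}, only $\widehat q_t$ is revealed.

\begin{algorithm}[h]
\caption{Holdout voting on the proposal $q_t$, with $k=\lceil1000/\eps^2\rceil$}\label{alg:vote}
\For{$l\in[k]$}{
 Select a worker $I_l\in[n]$ uniformly at random\;
 Worker $I_l$ casts an independent vote $v_l\in\{\pm1\}$ with mean $q_t(S_{I_l})/2$\;
}
$\widehat q_t\leftarrow\frac2k\sum_l v_l$\;
\Return $a_t=\operatorname{sign}(\widehat q_t)$
\end{algorithm}

\subsection{A Fully Decentralized Implementation}\label{sec:mpc}

The secret ballot is the following randomized function: each worker submits $k$ independent votes, the function draws $I_1,\dots,I_k$, and it tallies the $l$-th vote of worker $I_l$ for each $l$. Given broadcast and private channels, any efficient randomized function can be computed with statistical security and guaranteed output when fewer than half the parties are Byzantine~\cite{rb}, and such computations compose sequentially~\cite{canetti}. Key agreement supplies the private channels, since each pair of workers can generate fresh one-time pads over the broadcast channel. The resulting protocol has no server and is memoryless.

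\section{Holdout Voting: Theoretical Claims}\label{sec:theory}

We first analyze the two voting modes. We then prove two leakage lemmas and build an attack from them. The main result is Theorem~\ref{thm:main}.

\subsection{Assumptions and Notations}

We assume that $\eps\le1/40$ is rational. The letters $c$ and $C$ denote sufficiently small and sufficiently large absolute constants, and $c_0=10^{-6}$. Parameters that depend on $\lambda$ are computable in time polynomial in $\lambda$. Efficient algorithms round real numbers to polynomially many bits. The resulting negligible errors are absorbed by the slack in our inequalities.

\subsection{Open and Secret Ballots}

\begin{proposition}\label{prop:open}
Let $n\eps^2\ge C$ and $T\le c\,\eps^2nm^2\log(n\eps^2)$. With open ballots, each verdict is wrong with probability at most $1/10$, even against an unbounded adversary.
\end{proposition}

The adversary may learn a good deal about each worker. However, what it learns about different workers is orthogonal, and so it averages out over a fresh committee.

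\begin{proof}
Fix the adversary's coins. Let $S$ be the pooled data and $\Pi$ the transcript before epoch $t$. The likelihood of $\Pi$ factors over the workers, so $S_1,\dots,S_n$ are independent given $\Pi$. Let $\rho_i(x)=\Pr[\Pi\mid X_{i1}=x]/\Pr[\Pi]$. By symmetry this is the posterior density, relative to $P$, of each sample of worker $i$. Conditional independence gives $\E[\rho_i(x)\rho_{i'}(x)]=1$ for $i\ne i'$. Hence, with norms in $L_2(P)$,
\[
\E(q_t(S)-q_t(P))^2\le\frac1n+\E\Big\|\frac1n\sum_i(\rho_i-1)\Big\|^2=\frac1{n^2}\sum_i\E\|\rho_i\|^2 .
\]
Here $1/n$ bounds the posterior variance and the second term bounds the squared posterior bias.

By convexity of $(a,b)\mapsto a^2/b$, the quantity $\E\|\rho_i\|^2$ is at most the maximum of $\sum_\Pi\Pr[\Pi\mid S]^2/\Pr[\Pi\mid S']$ over datasets $S,S'$ that differ only in $X_{i1}$. Each draw selects $i$ with probability $1/n$. The two possible means of its vote lie in $[-\frac12,\frac12]$ and differ by at most $1/m$, so their $\chi^2$-divergence is at most $4/(3m^2)$. Each draw therefore multiplies the sum by at most $1+4/(3nm^2)$. Adding the variance of the votes,
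\[
\E(\widehat q_t-q_t(P))^2\le\frac4k+\frac1n\exp\Big(\frac{4kT}{3nm^2}\Big)\le\frac{\eps^2}{10}.
\]
Markov's inequality completes the proof.
\end{proof}

\begin{proposition}\label{prop:secret}
Suppose key agreement on $\Lambda$ exists, $n,m,1/\eps$ are polynomially bounded, and $1\le T\le c\,\eps^4N^2$. Then the secret ballot protocol is $T$-sound on $\Lambda$. If a fraction $f<1/2$ of the workers, chosen in advance, is Byzantine, the same holds with margin $\eps+3f$.
\end{proposition}

The statistical part is a standard information argument~\cite{rz,blanc}, which we include for completeness.

\begin{proof}
First let an ideal party compute the tally. Let $S$ consist of the $N'\ge N/2$ honest samples. For each draw, tell the adversary the voter's identity if it is Byzantine, and the vote otherwise. Call its view $\Pi$. An honest vote has mean $q_t(S)/2$, so changing one sample changes the law of $\Pi$ by at most $4kT/(3N'^2)$ in relative entropy. By independence of the samples,
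\[
I(S;\Pi)\le\sum_j I(X_j;\Pi\mid X_{-j})\le\frac{4kT}{3N'} .
\]
For a fixed $q$, Hoeffding's lemma gives $\E\exp(N'(q(S)-q(P))^2/4)\le\sqrt2$. The Donsker--Varadhan inequality then yields
\[
\E(q_t(S)-q_t(P))^2\le\frac{4(I(S;\Pi)+1)}{N'}\le\frac{\eps^2}{500}.
\]
Given the data, the past and the Byzantine inputs, $\widehat q_t$ has variance at most $4/k$ and mean within $3f$ of $q_t(S)$. Thus $|\widehat q_t-q_t(P)|\le3f+\eps/2$ with probability at least $0.95$.

The implementation in Section~\ref{sec:mpc} is computationally indistinguishable from the ideal party on $\Lambda$. A distinguisher can estimate $q_t(P)$ to within $\eps/4$ by sampling, so the claim follows.
\end{proof}

\subsection{Leakage or Key Agreement}

An \emph{experiment} is an $n$-party broadcast protocol with no private inputs. It produces a public record $R$, which includes a sign $Z\in\{\pm1\}$, and each party $i$ ends with a private value $G_i\in[-1,1]$.

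\begin{definition}
An experiment is \emph{$s$-revealing} if
\[
\E\Big[Z\sum_iG_i\Big]\ge s\qquad\text{and}\qquad\sum_{i\ne i'}\E[G_iG_{i'}]\le\frac{s^2}2 .
\]
A \emph{predictor} maps $R$ to $y\in[-\frac12,\frac12]^n$. Its \emph{gain} is $\sum_i\E[y_iG_i-y_i^2]$.
\end{definition}

\begin{lemma}\label{lem:ka}
Let $n$ and $1/s$ be polynomially bounded, and let an efficient experiment be $s$-revealing for all large $\lambda\in\Lambda$. Then either key agreement on $\Lambda$ exists, or some efficient predictor has gain at least $c_0s^2$ for infinitely many $\lambda\in\Lambda$.
\end{lemma}

The sign $Z$ alone guarantees only a gain of order $s^2/n$. The lemma says that, without key agreement, the rest of the record gives away $n$ times more, and does so in a form that can be read efficiently. The distillation step below follows Maurer~\cite{maurer}, in the iterated form of~\cite{gm}. Step~3 is related to the distinguishing bounds for product distributions in~\cite{mpv}.

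\begin{proof}
\textbf{Step 1: negatively correlated bits.}
In one \emph{run}, Alice and Bob publicly draw a uniform $\sigma\in\{\pm1\}^n$ and execute the experiment. Alice plays the parties with $\sigma_i=1$ and Bob plays the others. The transcript of the run is $(R,\sigma)$, and $\sigma$ is independent of $(R,G_1,\dots,G_n)$. They then privately draw signs $\alpha$ and $\beta$ with respective means
\[
\frac Z{2n}\sum_{i:\sigma_i=1}G_i\qquad\text{and}\qquad\frac Z{2n}\sum_{i:\sigma_i=-1}G_i .
\]
Both means lie in $[-\frac12,\frac12]$. So each value of $(\alpha,\beta)$ has probability at least $1/16$, even given the transcript.

Put $\tau=s/(4n)$ and $p_{ab}=\Pr[\alpha=a,\beta=b]$. Averaging over $\sigma$ and using $Z^2=1$,
\[
\E\alpha=\E\beta\ge\tau,\qquad\E[\alpha\beta]=\frac1{16n^2}\sum_{i\ne i'}\E[G_iG_{i'}]\le\frac{\tau^2}2 .
\]
It follows that $p_{+-}=p_{-+}\le\frac12$ and $p_{++}p_{--}-p_{+-}^2=\frac14\operatorname{Cov}(\alpha,\beta)\le-\tau^2/8$. Hence
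\begin{equation}\label{eq:ratio}
\frac{p_{++}p_{--}}{p_{+-}p_{-+}}\le1-\frac{\tau^2}2 .
\end{equation}

\textbf{Step 2: distillation.}
A \emph{block of level $0$} is a pair of runs conditioned on $(\alpha_2,\beta_2)=(-\alpha_1,-\beta_1)$. Its \emph{label} is $(\alpha_1,\beta_1)$. A block of level $\ell+1$ is a pair of blocks of level $\ell$ conditioned on having the same label, which it inherits. Blocks are generated by rejection: each party announces whether its own two bits satisfy the condition, and failed attempts are discarded. An attempt succeeds with probability at least $1/16$ at level $0$, and at least $1/4$ at higher levels.

Choose $L=2^\ell\in[10/\tau^2,20/\tau^2)$ and generate one block of level $\ell$. The expected number of runs is at most $32\cdot8^\ell=32L^3$. The parties abort after $1000$ times this number, which happens with probability at most $0.001$. Ignoring the abort, the label $(a,b)$ has probability proportional to $(p_{ab}\,p_{-a,-b})^L$. Alice outputs $a$ and Bob outputs $-b$. By~\eqref{eq:ratio}, they agree with probability at least $1-e^{-5}-0.001>0.99$.

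Suppose key agreement on $\Lambda$ does not exist. By Fact~\ref{fact:amp}, some efficient eavesdropper guesses the bit with probability above $0.9$, conditioned on agreement, for infinitely many $\lambda\in\Lambda$. Fix such a $\lambda$.

Let $P_+$ and $P_-$ be the laws of $(R,\sigma)$ given $(\alpha,\beta)=(1,-1)$ and $(-1,1)$, respectively. Let $\chi_j=(-1)^{j+1}$. For $u\in[-1,1]$, write $\E_u$ for expectation over $2L$ independent transcripts, the $j$-th of which has law
\[
M_{j,u}=\frac{1+\chi_ju}2P_++\frac{1-\chi_ju}2P_- .
\]
Given agreement on the bit $a$, the $2L$ surviving runs have exactly this law with $u=a$. By induction on the level, the discarded attempts are independent of the surviving block. So, given $2L$ transcripts, we can simulate the distillation, substitute them for its surviving runs, and call the eavesdropper. This is an efficient test $D\in\{\pm1\}$ that guesses the uniform bit $a$ with probability at least $3/4$. That is,
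\begin{equation}\label{eq:dist}
\E_1D-\E_{-1}D\ge1 .
\end{equation}

\textbf{Step 3: from a block to a single run.}
Define
\[
d_{j,u}(R,\sigma)=\E_u[D\mid\text{transcript }j\text{ is }(R,\sigma)]-\E_uD,
\qquad e=\int_{-1}^1\sum_{j=1}^{2L}\chi_j\,d_{j,u}\,du .
\]
By the product rule, $\frac d{du}\E_uD=\frac12\sum_j\chi_j(\E_{P_+}d_{j,u}-\E_{P_-}d_{j,u})$. So~\eqref{eq:dist} gives $\E_{P_+}e-\E_{P_-}e\ge2$. In an unconditioned run, therefore,
\begin{equation}\label{eq:corr}
\E[e\cdot(\alpha-\beta)]=2p_{+-}(\E_{P_+}e-\E_{P_-}e)\ge\frac14 .
\end{equation}
For fixed $u$, the functions $d_{j,u}$ are projections of $D$ onto mutually orthogonal subspaces, so $\sum_j\E_{M_{j,u}}d_{j,u}^2\le1$. Relative to the unconditioned law of $(R,\sigma)$, both $P_+$ and $P_-$ have density at least $(1/16)/p_{+-}\ge1/8$, and hence so does $M_{j,u}$. Thus $\sum_j\E d_{j,u}^2\le8$ in an unconditioned run. By Cauchy--Schwarz,
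\begin{equation}\label{eq:norm}
\E e^2\le4\cdot2L\cdot8=64L .
\end{equation}

\textbf{Step 4: from the split to individual parties.}
Let $e_i(R)=Z\,\E_\sigma[\sigma_i\,e(R,\sigma)]$. Given the execution, $\alpha-\beta$ has mean $\frac Z{2n}\sum_i\sigma_iG_i$. So~\eqref{eq:corr}, together with~\eqref{eq:norm} and Bessel's inequality in $\sigma$, gives
\[
\sum_i\E[e_iG_i]\ge\frac n2,\qquad\sum_i\E e_i^2\le64L .
\]
The vector $y_i=\frac n{256L}e_i$ has gain at least $n^2/(1024L)\ge3c_0s^2$. Clipping $y_i$ to $[-\frac12,\frac12]$ cannot lower the gain, because $y\mapsto yG_i-y^2$ is concave with its maximum in that interval.

It remains to compute $y$. The laws $P_\pm$ can be sampled by rejection, simulating both Alice and Bob. Given $R$, each $e_i(R)$ is thus the mean of an efficiently samplable variable bounded by $4L$, and can be estimated to any inverse-polynomial accuracy. The gain is Lipschitz in the clipped vector $y$, so an efficient predictor attains gain $c_0s^2$.
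\end{proof}

\subsection{Leakage with a Random Oracle}

Now give all parties access to a uniformly random function $\{0,1\}^*\to\{0,1\}$, and place no limit on other computation. A \emph{step} consists of one private oracle query and one broadcast, made by a party determined by the messages so far. A protocol with polynomially many rounds and queries can be padded into polynomially many steps. An experiment may also make \emph{public queries}, which are chosen from the record and appended to it with their answers.

\begin{lemma}\label{lem:ro}
Every $s$-revealing experiment with at most $Q$ steps has a predictor with gain at least $c_0s^2$ that makes $\operatorname{poly}(Q,n,1/s)$ oracle queries. The bound does not depend on the number of public queries.
\end{lemma}

The proof uses the heavy-query method of Impagliazzo and Rudich~\cite{ir} and Barak and Mahmoody~\cite{bm}. We give it in full because the last sentence of the lemma is essential for the attack.

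\begin{proof}
Let $\eta>0$ be a parameter. The predictor replays the record, and we write $V$ for the record so far together with the predictor's own queries and answers. Before each step, and at the end, it repeatedly queries any new point that some party has already queried with probability at least $\eta$ given $V$. At most $Q$ of these guesses can be right, so their expected number is at most $Q/\eta$.

Consider a moment at which no such point remains, and condition on $V$. Let $\omega_i$ consist of the coins and oracle answers of party $i$. Its \emph{hidden set} is the set of points it has queried whose values are not in $V$. Call $\omega=(\omega_1,\dots,\omega_n)$ \emph{separated} if the hidden sets are pairwise disjoint. On separated tuples, the conditional probability of $\omega$ is a product of functions of the individual $\omega_i$. Indeed, consistency with $V$ is checked party by party, and each hidden point contributes a factor $1/2$.

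Draw $\omega,\omega'$ independently given $V$, and let $\mathcal E$ be the event that all $2n$ hidden sets are pairwise disjoint. Exchanging $\omega_i$ with $\omega_i'$ is a measure-preserving bijection of $\mathcal E$. Each point is hidden in $\omega$ with probability less than $\eta$. So the probability that both tuples are separated but $\mathcal E$ fails is at most $Q\eta$.

Let $i$ be the next party to move. Let $\pi$ be the probability that $\omega$ is separated and that the next query of $\omega_i$ lies in another party's hidden set. After the exchange, that query is determined by $\omega'$ and the hidden set by $\omega$. Therefore
\[
\pi^2\le\pi\cdot\Pr[\omega'\text{ is separated}]\le Q\eta+\eta .
\]
Only such a query can destroy separation. At the end of the experiment, averaging over $V$, we thus have $\Pr[\neg\mathcal E]\le2Q\sqrt{(Q+1)\eta}+Q\eta$. Choose $1/\eta=\operatorname{poly}(Q,n,1/s)$ so that this is at most $s^2/(8n^2)$.

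Let $\widehat G_i=\E[G_i\mid V]$ for the final $V$. For $i\ne i'$, the exchange shows that $|\E[\widehat G_i\widehat G_{i'}]-\E[G_iG_{i'}]|\le2\Pr[\neg\mathcal E]$. Since $V$ determines $Z$,
\[
\sum_i\E\widehat G_i^2\ge\E\Big(\sum_i\widehat G_i\Big)^2-\frac34s^2\ge\Big(\E\Big[Z\sum_iG_i\Big]\Big)^2-\frac34s^2\ge\frac{s^2}4 .
\]
So $y_i=\widehat G_i/2$ has gain at least $s^2/16$. Finally, output $0$ whenever more than $8nQ/(\eta s^2)$ queries would be needed. By Markov's inequality this loses at most $s^2/32$.
\end{proof}

\subsection{The Attack}

Set $r=20\eps$, $s=1/(400\eps m)$ and $K=100n$. Choose $U=\operatorname{poly}(N/\eps)$ so that
\[
\xi:=\frac{N^2}U\le\frac{\min\{\eps^2,s,c_0s^2\}}{100n^2}.
\]
The attack is Algorithm~\ref{alg:attack}. Each example has an \emph{identity} $x\in[U]$. For every worker and identity, the adversary bets that the identity follows the prediction made for that worker. An identity is retired once one of these bets has paid off by a factor of $K$.

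\begin{algorithm}[h]
\caption{Attack with predictors $Y_1,\dots,Y_T$: code for the Byzantine proposer}\label{alg:attack}
For each $t$, draw $\theta_t$ uniformly from $[-r,r]$\;
For each $t$ and $x\in[U]$, draw independent signs $g_t(x)$ with mean $\theta_t$ and $b_t(x)$ with mean $0$\;
Let $P$ be uniform on the examples $(x,z_1(x),\dots,z_T(x))$, where $z_t(x)=b_t(x)g_t(x)$\;
$W_i(x)\leftarrow1$ for all $i\in[n]$ and $x\in[U]$\;
\For{epoch $t\in[T]$}{
 $A_t\leftarrow\{x:\max_iW_i(x)<K\}$\;
 Propose $q_t(x,z)=w_t(x)z_t$, given by the table $w_t(x)=\mathbf 1\{x\in A_t\}\,b_t(x)$\;
 Observe the messages and the verdict $a_t$, and draw a sign $Z_t$ with mean $a_t\frac{r^2-\theta_t^2}{r^2(1-\theta_t^2)}$\;
 $y\leftarrow Y_t(R_t)$\;
 $W_i(x)\leftarrow W_i(x)\big(1+y_i(g_t(x)-\theta_t)/4\big)$ for all $i$ and all $x\in A_t$\;
}
\end{algorithm}

The record $R_t$ consists of all messages through epoch $t$, the values $(\theta_u,b_u,Z_u)$ for $u\le t$, the tables $g_u$ for $u<t$, and the coins, queries and answers of the earlier predictors. It does not include $g_t$. Let $x_{ij}$ be the identity of $X_{ij}$, and call these identities \emph{held}. Define
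\[
G_{t,i}=\frac1{2m}\sum_{j=1}^m\mathbf 1\{x_{ij}\in A_t\}\,(g_t(x_{ij})-\theta_t)\in[-1,1].
\]

\begin{lemma}\label{lem:reveal}
Fix any predictors $Y_1,\dots,Y_{t-1}$, and suppose the verdict of epoch $t$ is wrong with probability at most $1/10$. Then there is an $s$-revealing experiment $\mathcal X_t$ whose record and private values are within total variation distance $\xi$ of $(R_t,G_{t,1},\dots,G_{t,n})$. It is efficient if the protocol and the earlier predictors are. With a random oracle, it has no more steps than the protocol, and the distance bound holds jointly with the oracle.
\end{lemma}

\begin{proof}
Let $\mathcal H_t$ consist of the workers' data, the tables and execution of all earlier epochs, and the oracle if there is one. It involves the tables of epoch $t$ only through $z_t$ at held identities. Since $b_t$ is uniform, this has two consequences.
\begin{enumerate}
\item[(a)] The pair $(\theta_t,g_t)$ is independent of $\mathcal H_t$.
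\item[(b)] Given $\mathcal H_t,\theta_t,g_t$, the signs $b_t(x)$ at unheld identities are independent and uniform. At held identities they equal $z_t(x)g_t(x)$.
\end{enumerate}

\emph{Few identities are retired.} Let $x$ be unheld. By (a) and (b), $g_t(x)$ has mean $\theta_t$ given $\mathcal H_t$ and $R_t$. The same holds in every epoch, so $W_i(x)$ is a nonnegative martingale that starts at $1$. By Ville's inequality, $x$ is ever retired with probability at most $n/K=1/100$. As $q_t(P)=\frac1U\sum_{x\in A_t}g_t(x)$,
\[
\E|q_t(P)-\theta_t|\le r\Big(\frac1{100}+\frac NU\Big)+\frac1{\sqrt U}\le\frac r{20}.
\]

\emph{The verdict correlates with $\theta_t$.} If the verdict is not wrong and $a_t\theta_t<0$, then $|\theta_t|\le\eps+|q_t(P)-\theta_t|$. Hence
\[
\E[a_t\theta_t]\ge\frac r2-2\Big(\eps+\frac r{20}\Big)-\frac{2r}{10}=\frac r{10}.
\]

\emph{Fingerprinting.} Let $H$ be the set of held identities in $A_t$, and let $\Phi=\sum_{x\in H}(g_t(x)-\theta_t)$. By (b), given $\mathcal H_t$, the law of $a_t$ depends on $(\theta_t,g_t)$ only through the restriction of $g_t$ to $H$. Let $h(\theta)=\E[a_t\mid\mathcal H_t,\theta_t=\theta]$. Differentiating the product law of these signs gives
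\[
(1-\theta^2)h'(\theta)=\E[a_t\Phi\mid\mathcal H_t,\theta_t=\theta].
\]
Integrating by parts over $[-r,r]$,
\[
\E[Z_t\Phi]=\frac1{r^2}\E[(r^2-\theta_t^2)h'(\theta_t)]=\frac2{r^2}\E[a_t\theta_t]\ge\frac1{5r}=4ms .
\]
The $N$ held identities are distinct except with probability $\xi$. When they are distinct, $\sum_iG_{t,i}=\Phi/(2m)$, and by (a) the $G_{t,i}$ are independent and centered given $\mathcal H_t$ and $\theta_t$. Thus
\begin{equation}\label{eq:real}
\E\Big[Z_t\sum_iG_{t,i}\Big]\ge2s-n\xi,\qquad\sum_{i\ne i'}\E[G_{t,i}G_{t,i'}]\le n^2\xi .
\end{equation}

\emph{The experiment.} Publicly draw $(\theta_u,b_u)$ for $u\le t$ and $g_u$ for $u<t$. For each of its samples, party $i$ privately draws a uniform identity, a sign with mean $\theta_t$ to serve as the value of $g_t$, and uniform coordinates $z_u$ for $u>t$. This determines its dataset. The parties run the protocol through epoch $t$, and the adversary's moves, including its oracle queries, are carried out publicly. Party $i$ can then compute $G_{t,i}$.

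When the held identities are distinct, this has the same law as the attack, so the distance is at most $\xi$. The two quantities in~\eqref{eq:real} change by at most $2n\xi$ and $2n^2\xi$. By the choice of $\xi$, the experiment is $s$-revealing.
\end{proof}

\begin{lemma}\label{lem:potential}
If $Y_t$ has gain at least $c_0s^2$ in $\mathcal X_t$ for every $t\le T$, then $T\le4n\log(200n)/(c_0s^2)<CT^*$.
\end{lemma}

Every successful prediction increases the winnings on the held identities, and retirement caps these winnings.

\begin{proof}
Let $\Psi=\sum_{i,j}\log W_i(x_{ij})$. It starts at $0$ and never exceeds $N\log(2K)$. In epoch $t$, the value $W_i(x_{ij})$ is multiplied by $1+v_{ij}$, where $|v_{ij}|\le|y_i|/2\le1/4$ and $\sum_jv_{ij}=my_iG_{t,i}/2$. In this range $\log(1+v)\ge1-\frac1{1+v}\ge v-2v^2$, and
\begin{equation}\label{eq:drift}
\sum_{i,j}(v_{ij}-2v_{ij}^2)\ge\frac m2\sum_i(y_iG_{t,i}-y_i^2).
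\end{equation}
The gain of $Y_t$ in the attack is at least $c_0s^2-n\xi\ge c_0s^2/2$. So $\E\Psi$ grows by at least $c_0ms^2/4$ in every epoch, which gives the bound.
\end{proof}

\subsection{The Equivalence}

We can now prove the main theorem. It places no restriction on the messages or the private state of the protocol.

\begin{theorem}\label{thm:main}
Fix $n,m,\eps$ and an integer $T\ge C\eps^2nm^2\log(2n)$, none of which depends on $\lambda$. If some protocol is $T$-sound on $\Lambda$, then key agreement exists on an infinite subset of $\Lambda$. Consequently, if also $T\le c\,\eps^4n^2m^2$, the following are equivalent:
\begin{enumerate}
\item[(i)] some protocol is $T$-sound on some infinite set;
\item[(ii)] infinitely-often key agreement exists.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose key agreement exists on no infinite subset of $\Lambda$. We construct efficient predictors $Y_t$ and infinite sets $\Lambda=\Lambda_0\supseteq\Lambda_1\supseteq\dots\supseteq\Lambda_T$ such that $Y_t$ has gain at least $c_0s^2$ in $\mathcal X_t$ for all $\lambda\in\Lambda_t$.

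Given $Y_1,\dots,Y_{t-1}$, the attack through the $t$-th proposal is an efficient adversary. By soundness and Lemma~\ref{lem:reveal}, $\mathcal X_t$ is efficient and is $s$-revealing for all large $\lambda\in\Lambda_{t-1}$. Lemma~\ref{lem:ka}, applied on $\Lambda_{t-1}$, provides $Y_t$ and $\Lambda_t$. After $T$ stages, any $\lambda\in\Lambda_T$ contradicts Lemma~\ref{lem:potential}.

This proves the first claim, and with it that (i) implies (ii). The converse is Proposition~\ref{prop:secret}.
\end{proof}

For memoryless voting a single predictor serves all epochs. The parameters may then grow, and the equivalence holds with standard security.

\begin{theorem}\label{thm:memoryless}
Let $n,m,1/\eps$ and $T$ be polynomially bounded in $\lambda$, with $T\ge1+C\eps^2nm^2\log(2nm)$. If some memoryless protocol is $T$-sound on $\mathbb N$, then standard key agreement exists. If also $T\le c\,\eps^4n^2m^2$, the converse holds.
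\end{theorem}

\begin{proof}
The converse is Proposition~\ref{prop:secret}. For the first claim, consider the following experiment. A uniform $\theta\in[-r,r]$ is drawn publicly. Party $i$ draws $m$ independent signs with mean $\theta$ and plays role $i$ of the one-epoch protocol on them. The values $Z$ and $G_i$ are defined as in the attack. Up to the assignment of roles, this is the first epoch of the attack conditioned on distinct identities. By~\eqref{eq:real} it is $s$-revealing for all large $\lambda$. If key agreement does not exist, Lemma~\ref{lem:ka} gives an efficient predictor with gain at least $c_0s^2$ for infinitely many $\lambda$. Consider these $\lambda$.

Run the attack for $T-1$ epochs without retiring any identity. In each epoch, let $y_i$ be the predictor's output for the role that worker $i$ played. Condition on distinct identities. The factors $1+v_{ij}$ of a given sample are then i.i.d.\ across epochs, and the sample occupies a uniformly random one of the $N$ input positions. By~\eqref{eq:drift},
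\[
\E\frac1{1+v_{ij}}\le1-\frac{c_0s^2}{2n}.
\]
Markov's inequality, applied to $1/W_i(x_{ij})$, gives
\[
\Pr[W_i(x_{ij})<K]\le K\exp\Big(-\frac{c_0s^2(T-1)}{2n}\Big)\le\frac1{100N}.
\]
Thus $J=\{x:\max_iW_i(x)\ge K\}$ contains all held identities with probability at least $0.98$. The martingale bound for unheld identities gives $\E|J|\le U/50$, so $|J|\le U/5$ with probability at least $0.9$.

In epoch $T$, propose the function that equals $1$ on $J$ and $-1$ elsewhere. When $J$ contains all held identities, every input to the protocol is $1$. On these inputs the protocol accepts with probability at least $0.9$, since it is sound for the constant proposal $1$. But when $|J|\le U/5$ we have $q_T(P)\le-3/5$. The verdict is therefore wrong with probability at least $0.9-0.02-0.1>1/10$, a contradiction.
\end{proof}

Finally, with an ideal hash function the limit holds for stateful protocols of every size.

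\begin{theorem}\label{thm:ro}
In the random oracle model, let $T=\lceil C\eps^2nm^2\log(2n)\rceil$, and consider any protocol that takes at most $Q$ steps in its first $T$ epochs. Some adversary that makes $\operatorname{poly}(Q,n,m,1/\eps)$ oracle queries causes one of these verdicts to be wrong with probability greater than $1/10$.
\end{theorem}

\begin{proof}
Construct $Y_1,Y_2,\dots$ in turn. As long as the verdict of epoch $t$ is wrong with probability at most $1/10$, Lemmas~\ref{lem:reveal} and~\ref{lem:ro} provide $Y_t$ with gain at least $c_0s^2$. The queries of the earlier predictors are public in $\mathcal X_t$, so all the $Y_t$ obey the same polynomial query bound. By Lemma~\ref{lem:potential}, the construction must stop at some $t\le T$.
\end{proof}

\noindent\textbf{Additional observations regarding Theorem~\ref{thm:main}}:
(i)~For $n\ge C\eps^{-3}$, Proposition~\ref{prop:open} reaches $\Omega(T^*)$ epochs with no cryptography. The threshold is therefore correct up to a constant factor, including the logarithm.
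(ii)~The range of $T$ in the equivalence is nonempty once $n/\log n\gg\eps^{-2}$.
(iii)~The attack needs only a linear model. Under the loss $-\sum_t w_t(x)z_t$, its $t$-th proposal is an update to the $t$-th block of parameters.

\section{Concluding remarks}\label{sec:conclusion}

The server in holdout-based FL does two jobs. It makes the workers agree on a verdict, and it can hide how they reached it. A consensus protocol takes over the first job. Our results show that, for the purpose of reusing the data, the second job is equivalent to key agreement. Secure aggregation is usually motivated by privacy, but the cryptography behind it is needed here for statistical validity alone.

The results concern the validation step, on a worst-case distribution known to the proposer. They do not exclude training methods that tolerate wrong verdicts, or that validate only a few times. We have not optimized the constants, and we make no empirical claims.

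One case remains open. In Theorem~\ref{thm:main} each predictor is built on top of the previous ones, so the exponent of the attack's running time may grow with $T$. This is why its parameters are fixed. Theorems~\ref{thm:memoryless} and~\ref{thm:ro} remove the restriction for memoryless protocols and for the random oracle model. We do not know whether a general stateful protocol that is sound only when $n$ grows with $\lambda$ must also imply key agreement.

\end{document}
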